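# The Exact Tradeoff Between Memory and Efficiency for Recursive Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient descent (SGD) quantile estimator with learning rate $\eta$ moves on a lattice of mesh proportional to $\eta$, while its error is of order $\sqrt\eta$. Half of the digits that it stores are noise. This paper determines whether any recursive estimator can do without them. We consider estimators of a $d$-dimensional parameter that keep $S_n$ memory states after $n$ observations and maintain an estimate at all times. In every regular parametric model with Fisher information $J$, we prove that $S_n=o(n^{(d+k+1)/2})$, with $k$ an integer, forces the asymptotic covariance $V$ to satisfy $\operatorname{tr}(J^{-1}V^{-1})\le k$ at almost every parameter. For quantile vectors, every covariance allowed by this inequality and by the classical information bound is attained by a lattice version of block-coordinate SGD, as soon as $S_n/n^{(d+k)/2}\to\infty$. The tradeoff is therefore a staircase with $d$ steps. Root-$n$ consistency costs $\frac{d+1}{2}\log_2 n$ bits, full efficiency costs $d\log_2 n$ bits, and memory added between two steps brings no first-order gain. The same results replace Rissanen's redundancy $\frac d2\log N$ by the exact value $\frac{d^2}{2k}\log N$ for sequential prediction with limited memory. The main tool is a coupling inequality that limits the number of directions in which a martingale with few states can move.

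**Index Terms:** stochastic gradient descent, quantile estimation, finite memory, Cramér–Rao bound, asymptotic efficiency.

## I. Introduction

Recursive estimators are used because they need little storage. SGD [1] retains only its current iterate, and suitable versions of it are as accurate, to first order, as estimators that retain the whole sample [2]–[4]. This theory treats a real number as one unit of storage. It does not say how many bits an efficient recursion must keep, or what is lost when fewer are available.

Quantile estimation makes the question concrete. Let $X_1,X_2,\ldots$ be i.i.d. vectors in $\mathbb R^d$, and let $\theta$ be the vector of their marginal quantiles at levels $\tau_1,\ldots,\tau_d\in(0,1)$. Wei, Li, Chen and Wu [5] studied the recursion
$$\theta^\eta_{n,i}=\theta^\eta_{n-1,i}+\eta\big(\tau_i-\mathbf 1\{X_{n,i}\le\theta^\eta_{n-1,i}\}\big),\qquad 1\le i\le d. \tag{1}$$
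For rational levels they viewed (1) as a Markov chain on a lattice of mesh proportional to $\eta$. They proved that its stationary law is asymptotically Gaussian on the scale $\sqrt\eta$. Thus the chain uses about $\eta^{-d}$ states in a bounded region, although it distinguishes only about $\eta^{-d/2}$ parameter values there. With learning rate $1/n$, it keeps $d\log_2 n$ bits in order to report $\frac d2\log_2 n$ meaningful ones.

We show that this factor of two is necessary for every efficient recursive estimator. We also find exactly what can be achieved with less.

### A. Our Contributions

Let $\Sigma$ be the efficient covariance matrix. For $1\le k\le d$, define
$$\mathcal V_k(\Sigma)=\{V:\ V\succeq\Sigma,\ \operatorname{tr}(\Sigma V^{-1})\le k\}.$$
The table summarizes our conclusions for a memory of $b\log_2 n$ bits at time $n$.

| Memory exponent | Attainable covariances | Best multiple of $\Sigma$ |
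|---|---|---|
| $b<(d+1)/2$ | no root-$n$ consistency | none |
| $(d+k)/2<b<(d+k+1)/2$, $\ 1\le k<d$ | $\mathcal V_k(\Sigma)$ | $(d/k)\Sigma$ |
| $b>d$ | all $V\succeq\Sigma$ | $\Sigma$ |

There are three parts to the result. **(a)** We prove the trace inequality for every regular parametric model and every recursive estimator, even one with a free clock and free random numbers (Theorem 1). **(b)** For Lipschitz convex losses, which include the quantile loss, we attain every matrix in $\mathcal V_k(\Sigma)$, where $\Sigma$ is the covariance of the full-sample M-estimator (Theorem 2). The algorithm keeps $k$ directions at high precision and the others at low precision. **(c)** We combine the two theorems to obtain the exact covariance region for quantiles and the exact redundancy of sequential prediction (Corollaries 1 and 2). We also show that the trajectory of (1) cannot be reproduced with $o(\eta^{-d})$ states (Proposition 1).

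### B. Related Works

**Quantile SGD.** Besides [5], moment bounds are given in [6], and finite-sample Gaussian approximations for quantile regression in [7]. These papers analyze given recursions and do not bound the memory needed by other algorithms.

**Finite-memory inference.** The subject goes back to Hellman and Cover [8]; see the survey [9]. A time-invariant machine with $S$ states estimates a Bernoulli parameter with optimal quadratic risk of order $1/S$ [10], [11]. Jain and Tyagi [12] explained this order by observing that only a small fraction of the states is available near a given parameter value. Our counting step (9) uses the same idea.

**Machines with a clock.** Detecting a coin bias of order $n^{-1/2}$ from $n$ tosses requires polynomially many states [13], [14]. The closest earlier result that we know is that of Wu, Wang and Deng [15] on streaming mean estimation. They bound the trace of the Fisher information of an $S$-state memory by $2n(2\log S+d)/\log(n+2)$ and deduce minimax bounds. Their bound is linear in the number of bits, and it exceeds $nd$ when $S\ge n^{d/2}$, which is the range studied here. In this range we obtain sharp constants, and the dependence on the number of bits is a step function.

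**Techniques.** Lemma 1 below is a finite-state relative of Krylov's occupation estimate for diffusions [16, Ch. 2]. Its proof uses covariance with a Gaussian vector as a potential, as is done in martingale transport [17]. The integration by parts in Appendix A is the one behind the van Trees inequality [18]. Regions of the same shape as $\mathcal V_k(\Sigma)$, attained by randomizing over directions, occur in quantum state estimation [19]. Stochastic rounding [20], and low-rank updates that are periodically merged into quantized weights [21], are established devices in low-precision training.

### C. Notation

We write $|\cdot|$ for the Euclidean norm and the operator norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The identity matrix is $I$, and $\sigma_1(G)\ge\cdots\ge\sigma_d(G)$ are the singular values of $G$. The symbols $\succeq$ and $\Rightarrow$ denote the semidefinite order and weak convergence. Logarithms without a subscript are natural. Positive constants $c,C$ may change from line to line.

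## II. Recursive Estimators as Finite-State Markov Chains

Let $X,X_1,X_2,\ldots$ be i.i.d. in a measurable space. A *recursive estimator with $S_n$ states* is given by measurable maps $\Phi_n,\Psi_n$ through $M_0=1$ and
$$M_n=\Phi_n(M_{n-1},X_n,W)\in\{1,\ldots,S_n\},\qquad \hat\theta_n=\Psi_n(M_n,W)\in\mathbb R^d .$$
The seed $W$ is independent of the data and has a fixed law. It may contain infinitely many random numbers. The time index, the seed and all computation are free, and only the state $M_n$ is charged.

Given the seed and the law of the data, $(M_n)$ is a Markov chain. For the rest of this section, consider any chain $M_t=\Phi_t(M_{t-1},X_t)$, $1\le t\le n$, with finite state spaces and with $M_0$ independent of $X_1,\ldots,X_n$. Write $\mu_t(x)=\mathbb P(M_t=x)$. Let $Y=y_n(M_n)\in\mathbb R^d$ be a function of the final state, and define
$$y_{t-1}(x)=\mathbb E\,y_t(\Phi_t(x,X)).$$
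Then $y_t(M_t)$ is the Doob martingale of $Y$. For a centered function $\xi(X)\in\mathbb R^d$, the matrix
$$G_t(x)=\mathbb E\big[y_t(\Phi_t(x,X))\,\xi(X)^\top\big]$$
measures how $Y$ responds to the $t$-th observation when the chain is in state $x$.

**Lemma 1 (Coupling inequality).** *If $\mathbb E\xi(X)=0$ and $|\xi|\le L$, then for $1\le m\le d$,*
$$\sum_{t=1}^n\sum_x\mu_{t-1}(x)^{1+1/m}\,\sigma_m(G_t(x))\le 3L\sqrt d\,\|Y\| .$$

To interpret this, suppose that $\|Y\|\asymp1$ and that the chain is spread evenly over $w$ states. If each observation has influence of order $n^{-1/2}$ in $m$ directions, the left side is of order $\sqrt n\,w^{-1/m}$. Hence $w\gtrsim n^{m/2}$, however the directions vary with the state and with time. Each direction can collect at most one unit of information per observation, and this gives an integer bound.

**Lemma 2 (Rank bound).** *Let $\xi(X)$ have mean zero and covariance $I$. Put $Z_n=n^{-1/2}\sum_{t=1}^n\xi(X_t)$ and $r_L=\|\xi(X)\mathbf 1\{|\xi(X)|>L/2\}\|$. For integers $0\le k<d$ and all $K,L>0$,*
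$$\begin{aligned}2\,\mathbb E[Y^\top Z_n]-\|Y-y_0(M_0)\|^2\le k&+\frac dn\sum_{t=0}^{n-1}\mathbb P\Big(\mu_t(M_t)<(K/\sqrt n)^{k+1}\Big)\\&+\Big(\frac{6d^{3/2}L}{K}+2r_L\Big)\|Y\|.\end{aligned}\tag{2}$$

The left side of (2) equals $d-\|Y-y_0(M_0)-Z_n\|^2$. In particular, it is at most $d$ for every chain. Both lemmas are proved in Section V.

## III. Theoretical Results

We begin with the lower bound, under the standard regularity condition of efficiency theory.

**Assumption 1 (Regular model).** The laws $P_\theta$, indexed by a nonempty open set $\Theta\subset\mathbb R^d$, have densities $p_\theta$ with respect to a common measure. The map $\theta\mapsto\sqrt{p_\theta}$ is continuously Fréchet differentiable in $L^2$, with derivative $\frac12\dot\ell_\theta\sqrt{p_\theta}$. The Fisher information $J(\theta)=\mathbb E_\theta\dot\ell_\theta\dot\ell_\theta^\top$ is nonsingular.

Put $T_n=\sqrt n(\hat\theta_n-\theta)$. Let $\nu_{N,\theta}$ be the average of the laws of $T_1,\ldots,T_N$ under $P_\theta$, with weights proportional to $1/n$. We call the estimator *root-$n$ on average* if $\{\nu_{N,\theta}\}_{N\ge1}$ is tight for every $\theta$. This holds if $T_n$ is tight for every $\theta$. It also holds if $\sum_{n\le N}\mathbb E_\theta|\hat\theta_n-\theta|^2=O(\log N)$ for every $\theta$.

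**Theorem 1 (Cramér–Rao bound with limited memory).** *Suppose that Assumption 1 holds. Let $0\le k\le d$ be an integer, and if $k<d$ assume that $S_n=o(n^{(d+k+1)/2})$. If the estimator is root-$n$ on average, then $k\ge1$, and the following hold for Lebesgue almost every $\theta$.*

*(i) If $T_n\Rightarrow\mathcal N(0,V)$ under $P_\theta$, then $V$ is nonsingular and*
$$\operatorname{tr}\big(J(\theta)^{-1}V^{-1}\big)\le k .$$

*(ii) Whether or not $T_n$ converges,*
$$\lim_{R\to\infty}\limsup_{N\to\infty}\int_{|u|\le R}u^\top J(\theta)u\ \nu_{N,\theta}(du)\ge\frac{d^2}{k}.$$
*In particular, $\limsup_n\mathbb E_\theta[T_n^\top J(\theta)T_n]\ge d^2/k$.*

**Remark 1 (The classical bound).** Under Assumption 1, if $T_n$ has a limit law under every $P_\theta$, then for almost every $\theta$ that law is the convolution of $\mathcal N(0,J(\theta)^{-1})$ with a probability measure [22, Thm. 8.9]. Suppose that the estimator in Theorem 1 satisfies $T_n\Rightarrow\mathcal N(0,V(\theta))$ for all $\theta$. The two results then give $V(\theta)\in\mathcal V_k(J(\theta)^{-1})$ almost everywhere.

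For the upper bound we work with convex losses, which need not be smooth or strongly convex.

**Assumption 2 (Convex loss).** The function $\psi(x,\vartheta)\in\mathbb R^d$ is bounded and measurable, and $-\psi(x,\cdot)$ is a subgradient of a convex function on $\mathbb R^d$. For every $P$ in a class $\mathcal P$, the mean $h(\vartheta)=\mathbb E\psi(X,\vartheta)$ has a zero $\theta=\theta(P)$ and is $C^1$ near $\theta$. The matrices $H=-\nabla h(\theta)$ and $\Gamma=\mathbb E\psi(X,\theta)\psi(X,\theta)^\top$ are positive definite, and $\|\psi(X,\vartheta)-\psi(X,\theta)\|\to0$ as $\vartheta\to\theta$.

We write $\Sigma=\Sigma(P)=H^{-1}\Gamma H^{-1}$. Under the usual density and nondegeneracy conditions, Assumption 2 covers quantiles, the geometric median, and quantile, Huber and logistic regression with bounded covariates.

**Theorem 2 (Attainment by lattice SGD).** *Suppose that Assumption 2 holds. Let $1\le k\le d$ and $a_n\to\infty$. Let $A$ be symmetric, with $0\prec A\preceq I$ and $\operatorname{tr}A\le k$. There is a recursive estimator with $S_n\le a_nn^{(d+k)/2}$ for all large $n$ such that, for every $P\in\mathcal P$,*
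$$\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N(0,V),\qquad V=\Sigma^{1/2}A^{-1}\Sigma^{1/2}.$$
*If $\log a_n/\log\log n\to\infty$, the estimator can be chosen so that $n|\hat\theta_n-\theta|^2$ is also uniformly integrable under each $P$.*

As $A$ varies, $V$ ranges over all of $\mathcal V_k(\Sigma)$. The choice $A=(k/d)I$ gives $V=(d/k)\Sigma$.

We now return to quantiles. Let $\mathcal Q$ be the class of laws on $\mathbb R^d$ whose joint density and marginal densities $f_i$ are positive and continuous. Assumption 2 holds on $\mathcal Q$ with $\psi_i(x,\vartheta)=\tau_i-\mathbf 1\{x_i\le\vartheta_i\}$, and
$$\Sigma_{ij}=\frac{\mathbb P(X_{1,i}\le\theta_i,\ X_{1,j}\le\theta_j)-\tau_i\tau_j}{f_i(\theta_i)f_j(\theta_j)}$$
is the asymptotic covariance of the sample quantiles. Call an estimator *stably normal* if two conditions hold for every $P\in\mathcal Q$. First, $T_n\Rightarrow\mathcal N(0,V(P))$. Second, $V(P')\to V(P)$ whenever $P'\in\mathcal Q$ and $\sup|dP'/dP-1|\to0$. The second condition rules out superefficiency at isolated laws.

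**Corollary 1 (Exact region for quantiles).** *Let $1\le k\le d$. Let the budget $\bar S_n$ satisfy $\bar S_n/n^{(d+k)/2}\to\infty$ and, if $k<d$, also $\bar S_n=o(n^{(d+k+1)/2})$. For every $P\in\mathcal Q$, the set of covariances $V(P)$ of stably normal recursive estimators with $S_n\le\bar S_n$ for large $n$ is exactly $\mathcal V_k(\Sigma(P))$. No recursive estimator with $S_n=o(n^{(d+1)/2})$ is root-$n$ consistent at every law in $\mathcal Q$.*

For example, when $d=2$, the budgets $n^{1.51}$ and $n^{1.99}$ allow exactly the same covariances, and the best multiple of $\Sigma$ is $2\Sigma$. The budget $n^{2.01}$ allows $\Sigma$.

The next consequence concerns a memoryless source with law $p$ on $d+1$ letters. A predictor is a recursive estimator $\hat p_n$ with values in the probability simplex. Its redundancy is $\mathcal R_N(p)=\sum_{n=1}^N\mathbb E\,\mathrm{KL}(p\,\|\,\hat p_n)$. Without a memory constraint the optimal redundancy is asymptotic to $\frac d2\log N$ [23].

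**Corollary 2 (Redundancy with limited memory).** *Let $b>d/2$ with $2b$ not an integer, and put $k=\min(d,\lfloor2b\rfloor-d)$. Consider predictors with $S_n\le n^b$ for large $n$ and with $\mathcal R_N(p)=O(\log N)$ at each interior point $p$. If $k=0$, there is no such predictor. If $k\ge1$, every such predictor satisfies*
$$\limsup_{N\to\infty}\frac{\mathcal R_N(p)}{\log N}\ge\frac{d^2}{2k}\quad\text{for almost every }p,$$
*and one of them has $\mathcal R_N(p)/\log N\to d^2/(2k)$ at every interior $p$.*

Finally, we consider the constant learning-rate recursion itself.

**Proposition 1 (The lattice cannot be thinned).** *Fix $P\in\mathcal Q$. Draw a vector uniformly from $[0,1]^d$, and let the data be i.i.d. from the translate of $P$ by this vector. Let $\theta_n^\eta$ follow (1) from $\theta_0^\eta=0$. For each $\eta$, let $\hat\theta^\eta_n$ be a recursive estimator with at most $S(\eta)$ states at all times. If $S(\eta)=o(\eta^{-d})$, then*
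$$\liminf_{\eta\to0}\ \limsup_{n\to\infty}\ \eta^{-1}\,\mathbb E|\hat\theta_n^\eta-\theta_n^\eta|^2>0 .$$

## IV. Online Estimation and Inference

This section constructs the estimator of Theorem 2. It needs rough estimates of $\theta$, $H$ and $\Gamma$, which cost very little memory.

**Lemma 3 (Pilot).** *Suppose that Assumption 2 holds, and let $2\le\omega(n)\uparrow\infty$. There are integers $1\le i(n)\le\omega(n)$ with $i(n)\to\infty$, and a recursion with at most $\omega(n)$ states, having the following properties. Its outputs are $\tilde\theta_n\in[-i(n),i(n)]^d$, an invertible matrix $\tilde H_n$ and a positive definite matrix $\tilde\Gamma_n$. For every $P\in\mathcal P$ there are numbers $\delta_n\to0$ such that, almost surely, the events*
$$\mathcal G_n=\big\{i(n)|\tilde\theta_n-\theta|+|\tilde H_n-H|+|\tilde\Gamma_n-\Gamma|\le\delta_n\big\}$$
*hold for all large $n$. If $\log\omega(n)/\log\log n\to\infty$, one can also ensure that $\mathbb P(\mathcal G_n^c)=O(n^{-3})$.*

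We run the pilot with
$$\omega(n)=\max\Big\{2,\ \min\big(n^{1/6},\ \inf_{l\ge n}a_l^{1/(d+3)}\big)\Big\},$$
and put $\tilde\Sigma_n=\tilde H_n^{-1}\tilde\Gamma_n\tilde H_n^{-\top}$.

The vector of eigenvalues of $A$ lies in the polytope $\{z\in[0,1]^d:\sum_iz_i\le k\}$, whose vertices are zero-one vectors. Hence there are i.i.d. orthogonal projections $\Pi_0,\Pi_1,\ldots$ of rank at most $k$ with $\mathbb E\Pi_j=A$. We include them in the seed.

Time is divided into blocks $(t_j,t_{j+1}]$, where $t_0=1$ and
$$\omega_j=\omega(t_j),\qquad m_j=\lceil t_j/\omega_j\rceil,\qquad t_{j+1}=t_j+m_j,\qquad \eta_j=1/t_{j+1},\qquad \gamma_j=m_j\eta_j .$$
Set $\hat\theta_1=0$. In block $j$ we freeze the pilot outputs at their time-$t_j$ values $\tilde\theta,\tilde H,\tilde\Sigma$ and proceed as follows.

1. **Gain.** Put $B_j=\tilde\Sigma^{1/2}A^{-1}\Pi_j\tilde\Sigma^{-1/2}\tilde H^{-1}$. Replace $B_j$ by zero if $\gamma_j|B_j|>1$.

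2. **Lattice.** Choose an orthonormal basis whose first $k$ vectors span a space containing the range of $B_j$. Take the rectangular lattice with mesh $\eta_j/\omega_j$ along these $k$ vectors and mesh $\sqrt{\eta_j}/\omega_j$ along the others. Let $Q_j$ round each coordinate to one of its two neighboring lattice values, without bias and with fresh random numbers.

3. **Start.** Put $\theta_{j,0}=Q_j(\hat\theta_{t_j})$ if $|\hat\theta_{t_j}-\tilde\theta|\le1/i(t_j)$. Otherwise *reset*, by putting $\theta_{j,0}=Q_j(\tilde\theta)$.

4. **Update.** For $s=1,\ldots,m_j$, put
$$\hat\theta_{t_j+s}=\theta_{j,s}=Q_j\big(\theta_{j,s-1}+\eta_jB_j\,\psi(X_{t_j+s},\theta_{j,s-1})\big).\tag{3}$$

The $d-k$ coarse coordinates do not change in (3), so they are rounded only once per block. For quantiles with diagonal gains, (3) is a rounded version of (1), run on $k$ coordinates at a time.

**Remark 2 (Confidence regions).** The matrix $\tilde V_n=\tilde\Sigma_n^{1/2}A^{-1}\tilde\Sigma_n^{1/2}$ is a function of the stored state, and it converges to $V$ by Lemma 3. By Theorem 2 and Slutsky's theorem, the ellipsoid
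$$\{\vartheta:\ n(\hat\theta_n-\vartheta)^\top\tilde V_n^{-1}(\hat\theta_n-\vartheta)\le\chi^2_{d,1-\alpha}\}$$
has asymptotic coverage $1-\alpha$. Inference thus requires no further memory.

## V. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $U\sim\mathcal N(0,I)$. We construct, by induction on $t$, variables $\tilde M_t\sim\mu_t$ that depend on $U$, and we track
$$c_t=\mathbb E[U^\top y_t(\tilde M_t)].$$
Take $\tilde M_0$ independent of $U$, so that $c_0=0$. Suppose that $\tilde M_{t-1}$ has been constructed. Fix a state $x$ with $\mu=\mu_{t-1}(x)>0$, and write $\mathbb E_x$ for expectation given $\tilde M_{t-1}=x$.

**Step 1.** We find a direction in which $U$ is still uncertain. Choose orthonormal singular vectors with $G_t(x)v_i=\sigma_ie_i$ for $i\le m$, where $\sigma_i=\sigma_i(G_t(x))$. Put $U_i=e_i^\top U$. Given $\tilde M_{t-1}=x$, the vector $(U_1,\ldots,U_m)$ has a density bounded by $(2\pi)^{-m/2}/\mu$. Let $b_i$ be a conditional median of $U_i$, and let $\delta=\max_{i\le m}\mathbb E_x|U_i-b_i|$. Jensen's inequality and the density bound give
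$$e^{-m}\le\mathbb E_x\exp\Big(-\sum_{i\le m}|U_i-b_i|/\delta\Big)\le\frac{(2\delta)^m}{(2\pi)^{m/2}\mu}.$$
Therefore $\delta\ge\frac{\sqrt{2\pi}}{2e}\mu^{1/m}\ge\frac13\mu^{1/m}$. Fix an index $i$ attaining the maximum, and put $\varepsilon=\operatorname{sign}(U_i-b_i)$. Then
$$\mathbb E_x\varepsilon=0,\qquad \mathbb E_x[\varepsilon U_i]=\delta .$$

**Step 2.** We correlate the next observation with this direction. Let $P$ be the law of $X$. Given $\tilde M_{t-1}=x$ and $U$, draw $\tilde X$ from the probability measure $(1+\varepsilon\,v_i^\top\xi/L)\,dP$, and put $\tilde M_t=\Phi_t(x,\tilde X)$. Since $\mathbb E_x\varepsilon=0$, the law of $\tilde X$ given only $\tilde M_{t-1}=x$ is $P$. Doing this for every $x$ therefore yields $\tilde M_t\sim\mu_t$.

**Step 3.** By construction,
$$\mathbb E\big[y_t(\tilde M_t)\mid\tilde M_{t-1}=x,\,U\big]=y_{t-1}(x)+\varepsilon\,\sigma_ie_i/L .$$
Multiply by $U^\top$ and take expectations. Since $\sigma_i\ge\sigma_m$, Step 1 gives
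$$c_t-c_{t-1}\ge\frac1{3L}\sum_x\mu_{t-1}(x)^{1+1/m}\sigma_m(G_t(x)).$$
Sum over $t$ and use $c_n\le\|U\|\,\|Y\|=\sqrt d\,\|Y\|$. ∎

*Proof of Lemma 2.* Let $\xi'$ be $\xi\mathbf 1\{|\xi|\le L/2\}$ minus its mean. Then $|\xi'|\le L$, $\operatorname{Cov}\xi'\preceq I$ and $\|\xi-\xi'\|\le r_L$. Define $Z_n'$ and $G_t$ using $\xi'$. Replacing $Z_n$ by $Z_n'$ changes the left side of (2) by at most $2r_L\|Y\|$.

Let $\Delta_t=y_t(M_t)-y_{t-1}(M_{t-1})$. The martingale property gives
$$\mathbb E[Y^\top\xi'(X_t)]=\mathbb E\operatorname{tr}G_t(M_{t-1}),\qquad\|Y-y_0(M_0)\|^2=\sum_{t=1}^n\|\Delta_t\|^2 .$$
Moreover, $G_t(M_{t-1})=\mathbb E[\Delta_t\xi'(X_t)^\top\mid M_{t-1}]$. Apply the Cauchy–Schwarz inequality to each row, using $\operatorname{Cov}\xi'\preceq I$. This shows that $\mathbb E[|\Delta_t|^2\mid M_{t-1}]\ge\sum_i\sigma_i(G_t(M_{t-1}))^2$. The trace of a matrix is at most the sum of its singular values. With $s_{t,i}=\sqrt n\,\sigma_i(G_t(M_{t-1}))$, we obtain
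$$2\,\mathbb E[Y^\top Z_n']-\|Y-y_0(M_0)\|^2\le\frac1n\sum_{t=1}^n\mathbb E\sum_{i=1}^d(2s_{t,i}-s_{t,i}^2).\tag{4}$$
Since $2s-s^2\le\min(1,2s)$, the inner sum is always at most $d$. On the event $\mu_{t-1}(M_{t-1})\ge(K/\sqrt n)^{k+1}$, it is at most
$$k+2d\,s_{t,k+1}\le k+\frac{2dn}{K}\,\mu_{t-1}(M_{t-1})^{1/(k+1)}\,\sigma_{k+1}(G_t(M_{t-1})).\tag{5}$$
Insert these two bounds in (4), and apply Lemma 1 with $m=k+1$ to the last term of (5). ∎

## VI. Discussion

The memory of a root-$n$ recursive estimator has two parts. It needs $\frac d2\log_2 n$ bits to hold the current estimate. It needs a further $\frac12\log_2 n$ bits for each direction in which it is collecting information. A fraction of a direction cannot be bought, and this produces the staircase. The noisy digits of SGD pay for the ability to learn in all $d$ directions at once.

The scope of the results should be kept in mind. Theorem 1 uses the accuracy of the estimator at most earlier times, so it does not apply to a procedure that reports only once, at a known horizon. The dimension is fixed. Theorem 2 uses the free clock, and its pilot was designed for a short proof rather than for practice. At the critical budgets $S_n\asymp n^{(d+k)/2}$, our theorems place the attainable region between the two neighboring steps but do not determine it. The critical budgets and growing dimension are natural subjects for further work.

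## Appendix A. Proof of Theorem 1

Let $\pi$ be a $C^1$ probability density with compact support in $\Theta$. Draw $\theta\sim\pi$ independently of $W$, and then draw the data from $P_\theta$. The symbols $\mathbb P$ and $\mathbb E$ refer to this joint law, and $\mu_t$ is the law of $M_t$ given $(\theta,W)$. For a compactly supported $C^1$ vector field $g$ on $\mathbb R^d$, put
$$\Lambda_g(\theta,u)=2\operatorname{div}g(u)-g(u)^\top J(\theta)g(u).$$

**Step 1: integration by parts.** Given $(\theta,W)$, we will apply Lemma 2 with
$$\xi=J(\theta)^{-1/2}\dot\ell_\theta,\qquad Y=J(\theta)^{1/2}g(T_n).\tag{6}$$
Since $J$ is continuous, $|Y|$ is bounded by a constant.

By Assumption 1, the expectation of a bounded statistic $f(X_1,\ldots,X_n)$ is $C^1$ in $\theta$, with gradient $\mathbb E_\theta[f\sum_t\dot\ell_\theta(X_t)]$. Hence, for fixed $W$, the field
$$F(\theta)=\sum_x\mu_n(x)\,g\big(\sqrt n(\Psi_n(x,W)-\theta)\big)$$
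is $C^1$, and
$$\operatorname{div}F(\theta)=\sqrt n\ \mathbb E\big[Y^\top Z_n-\operatorname{div}g(T_n)\mid\theta,W\big].\tag{7}$$
Also $|\int\pi\operatorname{div}F|=|\int\nabla\pi^\top F|\le\sup|g|\int|\nabla\pi|$. Thus (6) and (7) give
$$\mathbb E\Lambda_g(\theta,T_n)=\mathbb E\big[2Y^\top Z_n-|Y|^2\big]+O(n^{-1/2}).\tag{8}$$

**Step 2: counting states.** For $t\ge1$ and $\epsilon,r>0$,
$$\begin{aligned}\mathbb P\big(\mu_t(M_t)<\epsilon,\ |\hat\theta_t-\theta|\le r\big)&\le\epsilon\sum_{x=1}^{S_t}\mathbb P\big(|\Psi_t(x,W)-\theta|\le r\big)\\&\le\epsilon\,S_t\,(2r)^d\sup\pi .\end{aligned}\tag{9}$$
Suppose that $k<d$. Take $t<n$, $\epsilon=(K/\sqrt n)^{k+1}$ and $r=R/\sqrt t$. For fixed $K$ and $R$, the right side is at most $CS_tt^{-(d+k+1)/2}$. Its average over $t<n$ therefore tends to zero.

Apply Lemma 2 conditionally on $(\theta,W)$, noting that $\|Y-y_0(M_0)\|\le\|Y\|$, and take expectations. Dominated convergence gives $\int r_L(\theta)\pi(\theta)\,d\theta\to0$ as $L\to\infty$. So the last term of (2) can be made arbitrarily small by choosing first $L$ and then $K$. Together with (8), this shows that for each $R>0$,
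$$\mathbb E\Lambda_g(\theta,T_n)\le k+\frac dn\sum_{t=1}^{n-1}\mathbb P(|T_t|>R)+o(1).\tag{10}$$
For $k=d$, (10) follows directly from (8), because $2Y^\top Z_n-|Y|^2\le|Z_n|^2$.

**Step 3: averaging over time.** Average (10) over $n\le N$ with weights proportional to $1/n$. Since $\sum_{n>t}n^{-2}\le1/t$,
$$\limsup_N\iint\Lambda_g(\theta,u)\,\nu_{N,\theta}(du)\,\pi(\theta)\,d\theta\le k+d\int\sup_N\nu_{N,\theta}(|u|>R)\,\pi(\theta)\,d\theta .$$
The last integral tends to zero as $R\to\infty$, by tightness and dominated convergence. The function $\Lambda_g$ is bounded for $\theta$ in the support of $\pi$, so Fatou's lemma applies. Since $\pi$ is arbitrary,
$$\liminf_N\int\Lambda_g(\theta,u)\,\nu_{N,\theta}(du)\le k\quad\text{for almost every }\theta.\tag{11}$$

**Step 4: choice of $g$.** Fix a $C^1$ function $\chi:\mathbb R^d\to[0,1]$ that equals one on $|u|\le1$ and zero on $|u|\ge2$. Consider the countable family $g(u)=\chi(u/R)Bu$, where $R$ is a positive integer and $B$ is a rational matrix. Fix $\theta$ at which (11) holds for the whole family. The divergence of $g$ equals $\operatorname{tr}B$ on $|u|\le R$, and it is bounded by $C|B|$ uniformly in $R$.

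Take first $B=\lambda I$ with $\lambda>0$. By tightness there is an $R$, independent of $\lambda$, for which the integral in (11) is at least $\lambda d-4\lambda^2R^2|J(\theta)|$ for all $N$. This is positive for small $\lambda$. Hence $k\ge1$.

For general rational $B$, let $R\to\infty$ in (11). Tightness gives
$$2\operatorname{tr}B-k\le\lim_{R\to\infty}\limsup_N\int_{|u|\le R}u^\top B^\top J(\theta)Bu\ \nu_{N,\theta}(du).\tag{12}$$
The choice $B=(k/d)I$ proves (ii).

If $T_n\Rightarrow\mathcal N(0,V)$, then $\nu_{N,\theta}$ has the same limit, and (12) becomes
$$2\operatorname{tr}B-\operatorname{tr}(B^\top J(\theta)BV)\le k .$$
By continuity this holds for all real $B$. If $Vv=0$ for some $v\ne0$, it fails for $B=\lambda vv^\top$ with $\lambda$ large. So $V$ is nonsingular, and $B=J(\theta)^{-1}V^{-1}$ proves (i). ∎

## Appendix B. Proof of Lemma 3

By convexity, $s\mapsto-e^\top h(\theta+se)$ is nondecreasing for every unit vector $e$. Since $H$ is positive definite, it follows that
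$$|h(\vartheta)|\ge c\min(1,|\vartheta-\theta|).\tag{13}$$

A *trial* of level $i$ and length $\ell$ reads $\ell$ consecutive observations. At every point $\vartheta$ of the grid $i^{-2}\mathbb Z^d\cap[-i-1,i+1]^d$, it accumulates the entries of $\psi(X,\vartheta)$ and $\psi(X,\vartheta)\psi(X,\vartheta)^\top$, each rounded to the nearest multiple of $i^{-2}$. This takes at most $(Ci^2\ell)^{Ci^{3d}}$ states. Denote the resulting averages by $\hat h(\vartheta)$ and $\hat\Gamma(\vartheta)$.

The trial outputs a minimizer $\tilde\theta$ of $|\hat h|$ over the grid points in $[-i,i]^d$, and $\tilde\Gamma=\hat\Gamma(\tilde\theta)$. It also outputs the matrix $\tilde H$ with columns $-i[\hat h(\tilde\theta+\mathbf e_r/i)-\hat h(\tilde\theta)]$, where $\mathbf e_r$ are the coordinate vectors. A singular $\tilde H$, or a $\tilde\Gamma$ that is not positive definite, is replaced by $I$.

By Hoeffding's inequality, outside an event of probability at most $Ci^{3d}e^{-c\ell/i^4}$, every average is within $2i^{-2}$ of the mean of the unrounded entry. In that case $|h(\tilde\theta)|=O(i^{-2})$ as $i\to\infty$, and (13) gives $|\tilde\theta-\theta|=O(i^{-2})$. Assumption 2 then gives $\tilde H=H+o(1)$ and $\tilde\Gamma=\Gamma+o(1)$, with deterministic error bounds.

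Run one trial of each level $i=1,2,\ldots$, with $\ell=i^5$. Postpone each trial until $\omega(n)\ge i$ and $\omega(n)$ states can hold both the trial and the previous output. Report the output of the last completed trial, and let $i(n)$ be its level. Before the first completion, report $(0,I,I)$ and put $i(n)=1$. The failure probabilities are summable, so the Borel–Cantelli lemma proves the first claim.

For the last claim, start instead a trial of level $i_l$ and length $i_l^5l$ at time $2^l$, for every large $l$. Since $\omega(n)$ eventually exceeds every power of $\log n$, we can let $i_l\uparrow\infty$ so slowly that the trial and the previous output fit in memory and the trial ends before time $2^{l+1}$. Its failure probability is at most $Ci_l^{3d}e^{-ci_ll}=O(2^{-3l})$. ∎

## Appendix C. Proof of Theorem 2

We use the following properties of the blocks:
$$t_{j+1}\le2t_j,\qquad t_{j+1}(1-\gamma_j)=t_j,\qquad\gamma_j\asymp1/\omega_j\to0,\qquad\sum_j\gamma_j=\infty .$$

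**Step 1: memory.** Since $\gamma_j|B_j|\le1$ and $\psi$ is bounded, all iterates of block $j$ lie within a fixed distance of the frozen pilot $\tilde\theta$. That ball contains at most $C\omega_j^d\eta_j^{-(d+k)/2}$ lattice points. We store one such point, the frozen pilot state and the current pilot state. Hence $S_n\le C\omega(n)^{d+2}n^{(d+k)/2}$, which is at most $a_nn^{(d+k)/2}$ for large $n$. Also, $|\hat\theta_n|\le C\omega(n)$ always.

**Step 2: expansion over one block.** Fix $P\in\mathcal P$. Let $\mathcal F_j$ be generated by the data and random numbers used up to time $t_j$, and let $\|\cdot\|_j$ be the conditional $L^2$ norm given $\mathcal F_j$. In this step we work on the event $\mathcal G_{t_j}\in\mathcal F_j$ with $j$ large. The constants and vanishing factors implicit in $O(\cdot)$ and $o(\cdot)$ are deterministic. Put
$$B_j^*=\Sigma^{1/2}A^{-1}\Pi_j\Sigma^{-1/2}H^{-1},\qquad\zeta_j=B_j^*\sum_{s=1}^{m_j}\psi(X_{t_j+s},\theta).$$
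Then $B_j=B_j^*+o(1)$ and $\mathbb EB_j^*=H^{-1}$. The vectors $\zeta_j$ are independent and centered, $\zeta_j$ is independent of $\mathcal F_j$, and $\operatorname{Cov}\zeta_j=m_jV$.

Let $u_j=\hat\theta_{t_j}-\theta$. Let $v_j=\tilde\theta-\theta$ if there is a reset, and $v_j=u_j$ otherwise. A reset requires $|u_j|\ge1/(2i(t_j))$, whereas $|\tilde\theta-\theta|=o(1/i(t_j))$. Therefore $|v_j|\le|u_j|$ and $|v_j|\le2/i(t_j)$. It follows that all errors $w_s=\theta_{j,s}-\theta$ in the block are $o(1)$. Write
$$w_s=v_j+\eta_jB_j\sum_{r=0}^{s-1}h(\theta+w_r)+D_s,\qquad0\le s\le m_j .$$
Given $\mathcal F_j$ and $\Pi_j$, the process $D_s$ is a centered martingale with three components:

- the initial rounding error, with second moment at most $d\eta_j/\omega_j^2=o(\gamma_j\eta_j)$;
- the later rounding errors, with total second moment at most $dm_j\eta_j^2/\omega_j^2=o(\gamma_j\eta_j)$;
- the centered gradient terms $\eta_jB_j[\psi(X_{t_j+r+1},\theta+w_r)-h(\theta+w_r)]$.

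Thus $\|D_s\|_j^2=O(\gamma_j\eta_j)$. The $L^2$ continuity of $\psi$ also gives $\|D_{m_j}-\eta_j\zeta_j\|_j^2=o(\gamma_j\eta_j)$.

Put $\kappa_j=|v_j|+\sqrt{\eta_j}$. Since $|h(\theta+w)|\le C|w|$, the quantity $q=\max_s\|w_s-v_j\|_j$ satisfies $q\le C\gamma_j(|v_j|+q)+C\sqrt{\gamma_j\eta_j}$. Hence
$$\max_s\|w_s-v_j\|_j=o(\kappa_j).\tag{14}$$

We now have the identity
$$u_{j+1}=(1-\gamma_j)v_j+\eta_j\zeta_j+\alpha_j+\beta_j,\tag{15}$$
where
$$\alpha_j=\gamma_j(I-B_j^*H)v_j+D_{m_j}-\eta_j\zeta_j,\qquad\beta_j=\eta_j\sum_{s=0}^{m_j-1}\big[B_jh(\theta+w_s)+B_j^*Hv_j\big].$$
The estimates above, together with $h(\theta+w)=-Hw+o(|w|)$, give
$$\mathbb E[\alpha_j\mid\mathcal F_j]=0,\qquad\|\alpha_j\|_j^2=o(\gamma_j\kappa_j^2),\qquad\|\beta_j\|_j=o(\gamma_j\kappa_j).\tag{16}$$
Squaring (15), we get $\|u_{j+1}\|_j^2=(1-\gamma_j)^2|v_j|^2+\gamma_j\eta_j\operatorname{tr}V+o(\gamma_j\kappa_j^2)$. Consequently,
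$$t_{j+1}\|u_{j+1}\|_j^2\le\big(1-\gamma_j+o(\gamma_j)\big)\,t_j|u_j|^2+\gamma_j\big(\operatorname{tr}V+o(1)\big).\tag{17}$$

**Step 3: asymptotic normality.** Fix a large $j_0$, and let $E_j=\bigcap_{j_0\le l\le j}\mathcal G_{t_l}$ and $E=\bigcap_jE_j$. By Lemma 3, $\mathbb P(E)\to1$ as $j_0\to\infty$. Iterating (17) shows that $\mathbb E[|u_j|^2\mathbf 1_{E_j}]=O(1/t_j)$. Hence also $\mathbb E[\kappa_j^2\mathbf 1_{E_j}]=O(1/t_j)$.

By Markov's inequality, the probability that $E_j$ holds and block $j$ has a reset is at most $C\omega_j^2/t_j\le C\gamma_jt_j^{-1/2}$. These bounds have sum at most $C\sum_tt^{-3/2}$. So there are almost surely finitely many resets on $E$.

Multiply (15) by $t_{j+1}$ and sum. On $E$,
$$t_ju_j=\sum_{j_0\le l<j}\zeta_l+\sum_{j_0\le l<j}t_{l+1}\alpha_l\mathbf 1_{E_l}+\sum_{j_0\le l<j}t_{l+1}\beta_l\mathbf 1_{E_l}+\rho_j,$$
where $\rho_j$ collects the initial value and the resets, and is almost surely bounded in $j$. By (16), the second sum is a martingale with second moment $\sum_{l<j}o(m_l)=o(t_j)$. The third sum has expected norm at most $\sum_{l<j}o(m_l/\sqrt{t_l})=o(\sqrt{t_j})$.

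Finally, $\sum_{l<j}\mathbb E|\zeta_l|^4\le C\sum_{l<j}m_l^2=o(t_j^2)$. Lyapunov's theorem gives $t_j^{-1/2}\sum_{l<j}\zeta_l\Rightarrow\mathcal N(0,V)$. For times $n$ inside block $j$, use (14) and $n/t_j\to1$. Letting $j_0\to\infty$ proves that $T_n\Rightarrow\mathcal N(0,V)$.

**Step 4: moments.** If $\log a_n/\log\log n\to\infty$, the same holds for $\omega(n)$, and we use the pilot with $\mathbb P(\mathcal G_n^c)=O(n^{-3})$. By Step 1, the event $\mathcal G_{t_j}^c$ contributes $o(\gamma_j)$ to $t_{j+1}\mathbb E|\hat\theta_n-\theta|^2$ for $n$ in block $j$. Thus (17) holds with unconditional expectations. Since $\sum_j\gamma_j=\infty$, it gives $\limsup_jt_j\mathbb E|u_j|^2\le\operatorname{tr}V$. By (14), $\limsup_n\mathbb E|T_n|^2\le\operatorname{tr}V$. Together with the weak convergence, this implies that $|T_n|^2$ is uniformly integrable. ∎

## Appendix D. Proof of Corollary 1

If $\sup|dP'/dP-1|\to0$ within $\mathcal Q$, then the ratios of the marginal densities tend uniformly to one, and the quantiles converge. Hence $\Sigma(P')\to\Sigma(P)$. The estimators of Theorem 2 are therefore stably normal, and they attain every element of $\mathcal V_k(\Sigma(P))$.

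For the converse, fix $P\in\mathcal Q$. Let $\phi=\phi_0-\mathbb E\phi_0(X)$, where $\phi_0:\mathbb R^d\to\mathbb R^d$ is continuous with compact support. Such functions approximate $\psi(\cdot,\theta)$ in $L^2(P)$. Choose $\phi$ close enough that $\Xi=\mathbb E[\psi(X,\theta)\phi(X)^\top]$ and $\mathbb E\phi\phi^\top$ are invertible.

For small $a\in\mathbb R^d$, the law $dP_a=(1+a^\top\phi)\,dP$ belongs to $\mathcal Q$. Its quantile vector solves
$$h(\vartheta)+\mathbb E[\psi(X,\vartheta)\phi(X)^\top]\,a=0 .$$
The left side is $C^1$ in $(\vartheta,a)$. So $a\mapsto\theta(P_a)$ is a local $C^1$ diffeomorphism, with derivative $H^{-1}\Xi$ at zero. When parametrized by the quantile vector, the family $P_a$ satisfies Assumption 1. Its inverse information at $P$ is
$$\Sigma_\phi=H^{-1}\Xi\,(\mathbb E\phi\phi^\top)^{-1}\,\Xi^\top H^{-1}.$$

Theorem 1 with $k=0$, applied to this family, proves the last assertion of the corollary. For the first assertion, apply Remark 1 along nonexceptional points $a\to0$. Continuity of $V$ and of the information gives $V(P)\in\mathcal V_k(\Sigma_\phi)$. As $\phi\to\psi(\cdot,\theta)$ in $L^2(P)$, we have $\Sigma_\phi\to\Sigma(P)$. Hence $V(P)\in\mathcal V_k(\Sigma(P))$. ∎

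## Appendix E. Proof of Corollary 2

For the lower bound, parametrize the open simplex by $d$ of the probabilities. Assumption 1 holds. By Pinsker's inequality, a predictor with $\mathcal R_N(p)=O(\log N)$ at each interior $p$ is root-$n$ on average. Uniformly on $|T_n|\le R$,
$$2n\,\mathrm{KL}(p\,\|\,\hat p_n)=T_n^\top JT_n+o(1).$$
The divergence is nonnegative elsewhere, so Theorem 1 gives both the nonexistence claim and the lower bound.

For the upper bound, use the natural parameter and the logarithmic loss. This loss is convex with bounded gradient, and $H=\Gamma=J$. Apply Theorem 2 with $A=(k/d)I$ and $a_n=n^{b-(d+k)/2}$. In this parametrization $\mathrm{KL}(p\,\|\,\hat p_n)\le\frac12|\hat\theta_n-\theta|^2$. Uniform integrability then gives $2n\,\mathbb E\,\mathrm{KL}(p\,\|\,\hat p_n)\to\operatorname{tr}(JV)=d^2/k$. Summing over $n$ completes the proof. ∎

## Appendix F. Proof of Proposition 1

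The quantile vector $\theta$ is uniform on a unit cube, and $\Gamma$ does not depend on the translation.

We first bound the error of (1). Fix a coordinate $i$, let $x$ and $x'$ be its errors before and after one step, and put $F(x)=\cosh(x/\sqrt\eta)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbb E[F(x')\mid x]\le(1+\eta)F(x)-c\sqrt\eta\,\min(1,|x|)\,|\sinh(x/\sqrt\eta)| .$$
For small $\eta$, the right side is at most $(1-\eta)F(x)$ once $|x|/\sqrt\eta$ exceeds a fixed constant. Thus it is always at most $(1-\eta)F(x)+C\eta$. It follows that $\limsup_t\|\theta_t^\eta-\theta\|^2\le C\eta$.

Suppose that the conclusion fails along a sequence $\eta\to0$. Choose $n_0=n_0(\eta)$ so that, uniformly in $t\ge n_0$,
$$\|\theta_t^\eta-\theta\|^2\le C\eta,\qquad\|\hat\theta_t^\eta-\theta_t^\eta\|^2=o(\eta).$$
Fix $\delta\in(0,1)$ and put $n=\lceil\delta/\eta\rceil$. On the time window $(n_0,n_0+n]$, define $Z_n$ with $\xi=\Gamma^{-1/2}\psi(\cdot,\theta)$. Put
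$$Y=\frac{\Gamma^{-1/2}(\hat\theta^\eta_{n_0+n}-\theta)}{\eta\sqrt n},\qquad Y_0=\frac{\Gamma^{-1/2}(\hat\theta^\eta_{n_0}-\theta)}{\eta\sqrt n}.$$
Then $\|Y\|^2\le C/\delta$. The difference $\psi(X_t,\theta^\eta_{t-1})-\psi(X_t,\theta)$ has second moment $O(\sqrt\eta)$, and its conditional mean has $L^2$ norm $O(\sqrt\eta)$. Summing (1) over the window therefore gives
$$\|Y-Y_0-Z_n\|^2\le C\delta+o(1),\tag{18}$$
with $C$ independent of $\delta$.

Now condition on $(\theta,W)$ and apply Lemma 2 on this window with $k=d-1$. By (9) with $r=R\sqrt\eta$ and Markov's inequality, each probability in (2) has expectation at most
$$C/R^2+(K/\sqrt n)^d\,S(\eta)\,(2R\sqrt\eta)^d=C/R^2+o(1).$$
Take $R$, $L$ and then $K$ large. The identity stated after Lemma 2 yields
$$\liminf_{\eta\to0}\|Y-y_0(M_{n_0})-Z_n\|^2\ge1 .$$
Here $y_0(M_{n_0})$ is the conditional mean of $Y-Z_n$ given $(\theta,W,M_{n_0})$. Since $Y_0$ is a function of these variables, the same lower bound holds for $\|Y-Y_0-Z_n\|^2$. This contradicts (18) when $\delta$ is small. ∎
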